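# Dynamic Scaling in Nearly Linear Memory for Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cutting plane methods minimize nonsmooth convex functions on $\mathbb{R}^n$ to high precision by storing about $n$ subgradients or a scaling matrix of order $n$. We show that such a matrix can be recomputed from the oracle instead. Consider a convex 1-Lipschitz function on the unit ball, given by a first order oracle that repeats its answer when a point is queried again. We describe a randomized method that finds an $\varepsilon$-minimizer, keeps $n\cdot\operatorname{polylog}(n/\varepsilon)$ bits between oracle calls, and makes a number of calls that is quasi-polynomial in $n$ and $\log(1/\varepsilon)$. For $\varepsilon=n^{-C}$ with fixed $C\ge1$, a simpler variant needs $n^{O(\sqrt C)}$ calls. The main tool is a spanning theorem for arbitrary bounded vector fields sampled near a random subspace of small dimension. We do not obtain a polynomial number of calls.

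**Keywords:** nonsmooth optimization, limited memory, oracle complexity

**MSC 2020:** 90C25; 90C60, 68Q25

## 1 Introduction

Methods for nonsmooth convex minimization differ widely in how much they remember. A subgradient method, or a bundle method with two cuts, keeps a few vectors and reaches precision $\varepsilon$ in $O(\varepsilon^{-2})$ oracle calls [7]. Cutting plane methods need only $O(n\log(1/\varepsilon))$ calls in dimension $n$, but store on the order of $n^2$ numbers; see [17] for recent results.

Helmberg and Pichler [11] move information from the bundle into a scaling matrix $H$, which has to satisfy $H\succeq d_id_i^\top$ for certain scaled subgradient differences $d_i$. They ask for mathematical guidance on the bundle size and suggest that good scaling might make a minimal bundle preferable. A full scaling matrix, however, is as large as $n$ cuts. We therefore ask how much a method has to remember in total in order to converge quickly on every convex function.

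Throughout, $n\ge2$, $X$ is the Euclidean unit ball, $f\colon\mathbb{R}^n\to\mathbb{R}$ is convex and 1-Lipschitz with $|f(0)|\le1$, and $f^*=\min_X f$. For $y\in X$ the oracle returns $f(y)$ and a subgradient $f'(y)$. We assume that it is *reproducible*: $f'$ is an arbitrary but fixed selection of $\partial f$. For differentiable $f$ this is no restriction.

We use the memory model of Woodworth and Srebro [19]. A method with $S$ bits has a state in $\{0,1\}^S$, which determines the next query or the output. The next state is an arbitrary function of the current state, the oracle's answer and fresh random numbers. Random numbers that are needed again must be stored. For $0<\varepsilon\le\frac12$ put

$$\ell=\lceil\log_2(n/\varepsilon)\rceil,\qquad L=\log_2(n\ell).$$

**Theorem 1** *There are randomized methods that, for every such $f$ and every reproducible oracle, return with probability at least $2/3$ a point $\hat y\in X$ with $f(\hat y)\le f^*+\varepsilon$. They use, respectively,*

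*(i) $O(n\ell^2L^2)$ bits and $\ell^{\,O(L^3)}$ oracle calls,*

*(ii) $O(n\ell^2)$ bits and $2^{O(\sqrt{\ell L})}$ oracle calls.*

The tradeoff between memory and calls was posed as a problem in [19]. Lower bounds of the form $n^{1+\Omega(1)}$ on the number of calls were proved in [15] for memory $n^{5/4-\delta}$, and in [5, 6] for memory $n^{2-\delta}$. Small memory can suffice under structural assumptions on $f$ [10, 14].

For general $f$, the closest algorithmic result is due to Blanchard, Zhang and Jaillet [4]. For $1\le p\le n$ they use $O(n^2\ell/p)$ bits and $O(n\ell/p)^p$ calls. With $n^{2-\delta}$ bits this is exponential in $n^\delta$. To our knowledge, no bound better than the minimum of this and $O(\varepsilon^{-2})$ was available for such memory. For example, let $\varepsilon=\exp(-n^{1/10})$ and allow $O(n^{6/5}\log^2n)$ bits. Then Th. 1 lowers the bound on the calls from $\exp(\Theta(n^{1/10}))$ to $\exp(O(\log^4n))$.

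For feasibility problems, Blanchard [3] proved that randomized methods with $n^{1+\delta}$ bits need $n^{-2\delta}\varepsilon^{-2(1-4\delta)+o(1)}$ calls when $\varepsilon\ge\exp(-n^{o(1)})$. His separation oracles change during the run. Th. 1 shows that no such polynomial dependence on $1/\varepsilon$ is forced in minimization with a reproducible oracle.

Our method represents its scaling matrix by a chain $H_0,H_1,\dots$ with

$$H_{j+1}=\vartheta H_j+\sum_{i}d_id_i^\top. \tag{1}$$

The $d_i$ are scaled subgradients at pseudorandom points generated from $H_j$. They are not stored, but requested again whenever they are needed. Each link multiplies the cost of an access by a polynomial, so the chain must be short. The obstacle is that, at badly scaled points, steep pieces of a nonsmooth function hide the flatter ones. We show that a few stored, well scaled vectors expose many scales at once.

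**Outline.** Section 2 proves the underlying spanning theorem, which does not use convexity. Section 3 constructs one link of the chain. Section 4 explains how matrices and subgradients are recomputed in small memory. Section 5 assembles the method and proves Th. 1, and Section 6 lists remaining questions.

**Notation.** We write $A\succeq B$ for the Loewner order and $\|v\|_H=(v^\top Hv)^{1/2}$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The Gaussian distribution with mean $x$ and covariance $\Sigma$ is $\mathcal N(x,\Sigma)$. Logarithms without a base are natural, and all constants hidden in $O(\cdot)$ are absolute.

## 2 Spanning Subgradients from Few Vectors

Suppose that we would like to evaluate a vector field at points from $\mathcal N(x,\Sigma)$, but can only regenerate perturbations with a smaller covariance $\Sigma'$, where

$$0\prec\Sigma/t\preceq\Sigma'\preceq\Sigma,\qquad t\ge3.$$

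We store a matrix $G\in\mathbb{R}^{n\times q}$ with independent columns from $\mathcal N(0,\Sigma-\Sigma')$ and use the points

$$y=x+G\omega+z',\qquad \omega\text{ uniform in }\{\pm q^{-1/2}\}^q,\quad z'\sim\mathcal N(0,\Sigma'), \tag{2}$$

with $G,\omega,z'$ independent. A single such point has distribution $\mathcal N(x,\Sigma)$. Once $G$ is fixed, however, all of them lie near one $q$-dimensional affine subspace. Random subspaces are known to sample scalar functions well [12]. We need a statement about all linear combinations of the components of the field, including those chosen after seeing $G$.

We start with two correlation bounds. The first is a variant of the bounds for quantum random access codes [2, 16], and the second is a standard estimate for bilinear forms.

**Lemma 2** *Let $z\sim\mathcal N(0,I_n)$ be independent of $\omega$. Let $\Psi=\Psi(z,\omega)\succeq0$ have order $w$ and rank at most one, with $\mathbb E\Psi\preceq I$ and $\operatorname{tr}\Psi\le e^\Lambda$ for some $\Lambda\ge0$. Then $Y_{kj}=\mathbb E[z_k\omega_j\Psi]$ satisfies, for every unit vector $v$,*

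$$\frac1w\sum_{k,j}\operatorname{tr}Y_{kj}^2\le2(\Lambda+1),\qquad \sum_{k,j}(v^\top Y_{kj}v)^2\le\frac{4(\Lambda+2)^2}{q}.$$

**Proof.** Young's inequality gives

$$\rho s\le\rho\Lambda+e^s\qquad\text{for }0\le\rho\le e^\Lambda,\ s\in\mathbb{R}. \tag{3}$$

Fix $j$. The vector $\zeta=\sqrt q\,\omega_jz$ is standard Gaussian. Put $Y_k=\mathbb E[\zeta_k\Psi]=\sqrt q\,Y_{kj}$, $V=\sum_kY_k^2$ and $Z=\sum_k\zeta_kY_k-V/2$.

For a fixed symmetric $A$ and a random symmetric $A'$, Lieb's concavity theorem implies $\mathbb E\operatorname{tr}e^{A+A'}\le\operatorname{tr}\exp(A+\log\mathbb Ee^{A'})$, see [18, Cor. 3.3]. Since $\mathbb Ee^{\zeta_kY_k}=e^{Y_k^2/2}$, applying this once for each $k$ yields $\mathbb E\operatorname{tr}e^Z\le w$.

Write $\Psi=\rho uu^\top$ with $\|u\|=1$. Then $\mathbb E\rho\le w$ and $e^{u^\top Zu}\le\operatorname{tr}e^Z$. By (3),

$$\tfrac12\operatorname{tr}V\le\operatorname{tr}V-\tfrac12\operatorname{tr}(V\,\mathbb E\Psi)=\mathbb E[\rho\,u^\top Zu]\le w\Lambda+w.$$

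Averaging over $j$ proves the first bound.

Now let $\rho=v^\top\Psi v$, so that $\mathbb E\rho\le1$, and let $\Xi=\sqrt q\,\mathbb E[\rho z\omega^\top]$. For $\|A\|_F=1$ put $s=\sqrt q\,z^\top A\omega$. Averaging first over the signs, and denoting the singular values of $A$ by $\sigma_i$, we get

$$\mathbb Ee^{s/2}\le\mathbb Ee^{\|A^\top z\|^2/8}=\prod_i(1-\sigma_i^2/4)^{-1/2}\le2.$$

By (3), $\operatorname{tr}A^\top\Xi=\mathbb E[\rho s]\le2(\Lambda+2)$. Hence $\|\Xi\|_F\le2(\Lambda+2)$, which is the second bound. ■

The next lemma is the core of the paper. Its proof reveals $G$ gradually, in the spirit of stochastic localization [9], and follows a determinant functional of the type introduced by Lewis [13]. The small exponent $\alpha$ distinguishes two kinds of loss. Values of the field may become very small, but useful values must not become very rare.

**Lemma 3** *Let $B\ge\max\{3,w\}$, and let $\psi\colon\mathbb{R}^n\to\mathbb{R}^w$ be measurable with $\|\psi\|^2\le B$ and $\mathbb E\,\psi(y)\psi(y)^\top=I$ for $y\sim\mathcal N(x,\Sigma)$. Put*

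$$\alpha=\frac1{10^5\log t},\quad \gamma=\frac{\log B}{\alpha},\quad \tau=e^{-100\gamma},\quad q=\lceil\gamma\rceil,\quad m=\lceil480B^{102}\gamma\rceil. \tag{4}$$

*Draw $G$, and then $m$ conditionally independent points $y_i$ by (2). With probability at least $1/2$, at least $w/2$ eigenvalues of $\sum_i\psi(y_i)\psi(y_i)^\top$ are at least $\tau$.*

**Proof.** Choose coordinates with $\Sigma=I$ and $\Sigma'=\operatorname{diag}(e^{-\lambda_k})$, where $0\le\lambda_k\le\log t$. For $s\in[0,1]$ and fixed $G$, let $\mathbb E_{s,G}$ denote expectation over

$$y=x+G\omega+\operatorname{diag}(e^{-\lambda_ks/2})z,\qquad z\sim\mathcal N(0,I).$$

For bounded measurable $\chi$, the function $F(s,G)=\mathbb E_{s,G}\chi(y)$ is smooth. Differentiating the Gaussian density and using $\|\omega\|=1$ gives

$$\partial_{kj}F=e^{\lambda_ks/2}\,\mathbb E_{s,G}[z_k\omega_j\chi(y)],\qquad \mathcal LF:=\partial_sF+\tfrac12\sum_{k,j}\lambda_ke^{-\lambda_ks}\partial_{kj}^2F=0, \tag{5}$$

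where $\partial_{kj}=\partial/\partial G_{kj}$. For $S\succ0$ of order $w$ define

$$J(s,G,S)=\frac1\alpha\mathbb E_{s,G}(\psi^\top S\psi)^\alpha-\frac1w\log\det S+\frac\tau w\operatorname{tr}S,\qquad U(s,G)=\min_SJ(s,G,S).$$

The last two terms are coercive, so the minimum exists. Along any curve $\theta\mapsto S^{1/2}e^{\theta A}S^{1/2}$ with symmetric $A\ne0$, the expression $\psi^\top S\psi$ is zero or log-convex, the determinant term is affine, and the trace term is strictly convex. Any two positive definite matrices lie on such a curve, so the minimizer is unique.

*Derivatives at the minimizer.* Fix $(s,G)$ with minimizer $S$. Use the chart $A\mapsto S^{1/2}e^AS^{1/2}$ and the inner product $\langle A,A'\rangle=\frac1w\operatorname{tr}AA'$. Put

$$W=(\psi^\top S\psi)^\alpha,\qquad u=S^{1/2}\psi/\|S^{1/2}\psi\|,\qquad \Psi=wWuu^\top,$$

with $u$ any unit vector if $\psi=0$. Stationarity reads $\mathbb E_{s,G}\Psi+\tau S=I$. It follows that $\mathbb E_{s,G}\Psi\preceq I$, $\mathbb E_{s,G}W\le1$ and $S\preceq I/\tau$. Since $\tau^{-\alpha}=B^{100}$, we also have $\operatorname{tr}\Psi\le B^{102}$.

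The second derivative of $J$ in direction $A$ is

$$\mathbb E_{s,G}\,W\big[u^\top A^2u-(1-\alpha)(u^\top Au)^2\big]+\tau\langle S,A^2\rangle=\langle A,A\rangle-(1-\alpha)\langle A,\mathcal MA\rangle,$$

where $\mathcal M$ is the self-adjoint operator with $\langle A,\mathcal MA\rangle=\mathbb E_{s,G}W(u^\top Au)^2$. Because $(u^\top Au)^2\le u^\top A^2u$, the spectrum of $\mathcal M$ lies in $[0,1]$. Thus the Hessian $\mathcal H=\mathrm{Id}-(1-\alpha)\mathcal M$ is positive definite and satisfies

$$\mathcal H^{-1}\preceq\mathrm{Id}+\mathcal M/\alpha.$$

By the implicit function theorem, $U$ is smooth.

*The drift of $U$.* By (5), the gradient of $\partial_{kj}J$ with respect to $A$ is $e^{\lambda_ks/2}Y_{kj}$, with $Y_{kj}$ as in Lemma 2. Differentiating the minimum gives

$$\partial_sU=\partial_sJ,\qquad \partial_{kj}^2U=\partial_{kj}^2J-e^{\lambda_ks}\langle Y_{kj},\mathcal H^{-1}Y_{kj}\rangle.$$

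For fixed $S$ we have $\mathcal LJ=0$. Apply Lemma 2 with $\Lambda=102\log B$, averaging its second bound over $v=u$ with weight $W$. Since $\alpha q\ge\log B\ge1$,

$$-\mathcal LU=\tfrac12\sum_{k,j}\lambda_k\langle Y_{kj},\mathcal H^{-1}Y_{kj}\rangle\le\Big(\Lambda+1+\frac{2(\Lambda+2)^2}{\alpha q}\Big)\log t\le\gamma. \tag{6}$$

Next we bound $U$ itself. For a unit vector $v$, the inequality $(v^\top\psi)^2\le B$ gives $\mathbb E_{0,0}|v^\top\psi|^{2\alpha}\ge1/B$. Taking for $v$ a leading eigenvector of $S$, we find

$$U(0,0)\ge\min_{\lambda>0}\Big(\frac{\lambda^\alpha}{\alpha B}-\log\lambda\Big)\ge-\gamma.$$

Moreover, $\log\tau\le U(s,G)\le J(s,G,I/B)\le3\gamma$ everywhere.

Let the entries of $G_s$ be independent time-changed Brownian motions, with variance $1-e^{-\lambda_ks}$ in row $k$. Then $G_1$ is distributed like $G$. By Itô's formula and (6), $U(s,G_s)+\gamma s$ is a bounded local submartingale, hence a submartingale. Thus $\mathbb EU(1,G)\ge-2\gamma$. Markov's inequality for $3\gamma-U$ shows that $U(1,G)\ge-17\gamma$ with probability at least $3/4$.

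*Sampling.* Fix such a $G$. If $0\prec S\preceq I/\tau$ and $\log\det S\ge20\gamma w$, then

$$\mathbb E_{1,G}(\psi^\top S\psi)^\alpha\ge\alpha(3\gamma-1)\ge2.$$

The integrand is at most $B^{101}$, so $\psi^\top S\psi\ge1$ with probability at least $B^{-101}$.

Apply this to $S_i=(\tau I+\sum_{i'\le i}\psi(y_{i'})\psi(y_{i'})^\top)^{-1}$. The determinants decrease, starting from $\log\det S_0=100\gamma w$. As long as $\log\det S_i\ge20\gamma w$, the next sample at least halves the determinant with probability at least $B^{-101}$. At most $120\gamma w$ halvings are needed to pass this threshold, so the expected waiting time is at most $m/4$. Therefore $\log\det S_m<20\gamma w$ with probability at least $3/4$.

By (4), $mB+1\le e^\gamma$, so all eigenvalues of $S_m$ are at least $e^{-\gamma}$. If the conclusion failed, more than $w/2$ of them would exceed $1/(2\tau)$. This would give $\log\det S_m\ge\frac w2(100\gamma-1)-\gamma w>20\gamma w$. Hence the conclusion holds with probability at least $(3/4)^2>1/2$. ■

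Repetition captures the remaining directions. Removing outliers, as in [8], dispenses with the normalization of the field.

**Theorem 4** *Let $g\colon\mathbb{R}^n\to\mathbb{R}^n$ be measurable with $gg^\top\preceq Q$ everywhere. Let $B\ge n+1$ and $R\in\mathbb N$, and define $\tau,q,m$ by (4). Draw independent copies $G_1,\dots,G_R$ of $G$. Given these, let $\mu$ be the distribution of (2) with $G=G_r$ for a uniformly random $r$. With probability at least $1-2n(3/4)^R$, every $v\in\mathbb{R}^n$ satisfies*

$$\mu\Big\{y\colon (v^\top g(y))^2\ge\frac{\tau^{2R}}{Rm}\Big(\mathbb E(v^\top g)^2-\frac nB\|v\|_Q^2\Big)\Big\}\ge\frac1{2Rm},$$

*where $\mathbb E$ refers to $\mathcal N(x,\Sigma)$.*

**Proof.** Put $T_0=\mathbb Egg^\top$. Let $u_k(y)$ be the largest number in $[0,1]$ with $u_kgg^\top\preceq BT_k$, and put $T_{k+1}=\mathbb Eu_kgg^\top$. By induction both sequences decrease, $u_k>0$ almost surely, and all $T_k$ have the same range.

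Almost surely, $u_k<1$ implies $u_kg^\top T_k^\dagger g=B$, where $\dagger$ denotes the pseudoinverse. Hence $B\,\mathbb P(u_k<1)\le\operatorname{tr}T_k^\dagger T_{k+1}\le n$. The limits $u$ and $T=\mathbb Eugg^\top$ therefore satisfy

$$ugg^\top\preceq BT,\qquad T\succeq\mathbb Egg^\top-\tfrac nBQ. \tag{7}$$

On the range $W_1$ of $T$ define $\psi=\sqrt u\,T^{-1/2}g$. Its orthogonal projection onto any nonzero subspace of $W_1$ meets the assumptions of Lemma 3.

For $r=1,\dots,R$ draw $m$ points using $G_r$, and let $\Gamma_r$ be the sum of their matrices $\psi\psi^\top$. Restrict the quadratic form $\Gamma_r$ to $W_r$, and let $W_{r+1}\subseteq W_r$ be spanned by its eigenvectors with eigenvalue below $\tau$. As $W_r$ is independent of round $r$, Lemma 3 gives $\mathbb E\dim W_{r+1}\le\frac34\mathbb E\dim W_r$. So $W_{R+1}=\{0\}$ with probability at least $1-n(3/4)^R$.

In this event write $v\in W_1$ as $\sum_rv_r$ with $v_r\in W_r\cap W_{r+1}^\perp$. Put $v_{<r}=\sum_{r'<r}v_{r'}$ and $\Gamma=\sum_r\Gamma_r$. Then

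$$\sqrt\tau\,\|v_r\|\le\|v-v_{<r}\|_{\Gamma_r}\le\|v\|_\Gamma+\sqrt{mB}\,\|v_{<r}\|.$$

The quantity $\|v\|_\Gamma+\|v_{<r}\|$ thus grows by a factor of at most $1+\sqrt{mB/\tau}\le1/\tau$ per round. Hence $\Gamma\succeq\tau^{2R}I$ on $W_1$, and the $Rm$ points satisfy $\sum g(y)g(y)^\top\succeq\tau^{2R}T$.

By Markov's inequality, with probability at least $1-2n(3/4)^R$ the matrices $G_r$ are such that this event has conditional probability at least $1/2$. For such matrices and any $v$, the expected number of points with $(v^\top g)^2\ge\tau^{2R}v^\top Tv/(Rm)$ is at least $1/2$. This expected number is $Rm$ times the $\mu$-measure of the corresponding set. Now use (7). ■

## 3 Dynamic Scaling for a Norm

In this section $\varphi$ is a norm whose unit ball $\Omega$ satisfies $2^{-O(\ell)}X\subseteq\Omega\subseteq X$. By John's theorem there is a matrix $Q$ with

$$\varphi(v)\le\|v\|_Q\le\sqrt n\,\varphi(v)\qquad\text{for all }v.$$

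The method does not know $Q$, only a power of two $\kappa_0=2^{O(\ell)}$ with $I\preceq Q\preceq\kappa_0I$. Its aim is a matrix $H$ with $Q\preceq H\preceq\kappa Q$ for a small $\kappa$. It can evaluate a fixed map $g$ of approximate subgradients,

$$|g(y)^\top v|\le\varphi(v),\qquad g(y)^\top y\ge\varphi(y)-\eta(1+\varphi(y))\qquad\text{for all }y,v. \tag{8}$$

In particular $gg^\top\preceq Q$. Section 4.2 constructs $g$ from the oracle for $f$.

All stored numbers are binary fractions with $O(\ell)$ digits. We call an error *negligible* if enlarging this constant makes it smaller than $2^{-c\ell}$ for any prescribed $c$. The eigenvalues of all scaling matrices and covariances below, all tolerances, and all lengths of inner iterations lie between $2^{-O(\ell)}$ and $2^{O(\ell)}$, with constants independent of the precision.

The parameter $\eta$ is negligible, and $g$ is constant on the cells of a cubic grid of negligible width. Gaussian variables are truncated and, like all other arithmetic, rounded to a much finer grid. We evaluate $g$ only at Gaussian points with covariance at least $2^{-O(\ell)}I$, so rounding changes the cell of such a point with negligible probability. We may therefore argue with exact Gaussians. Rounding is deterministic, so a repeated computation returns the same vector.

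A matrix is *available* if its entries have $O(\ell)$ digits and can be requested one at a time. For $H\succ0$ let $P_H$ be the upper triangular matrix with positive diagonal and $P_H^\top HP_H=I$. Then $P_Hz\sim\mathcal N(0,H^{-1})$ for standard Gaussian $z$. If $H$ is available, Lemma 7 below provides $\det H$ and the entries of $H^{-1}$ and $P_H$ with $(n\ell)^{O(1)}$ requests and $O(n\ell)$ bits.

Let $\beta$ be a power of two with $2^{-O(\ell)}\le\beta\le1/(16n\ell)$. Convexity enters in the choice of a point around which no important direction is hidden.

**Lemma 5** *There is an absolute constant $c_0$ with the following property. Given an available $N\succeq Q$, one can compute a point $x$ such that, with probability at least $1-\beta$,*

$$Q\preceq\beta N+\beta^{-c_0}\,\mathbb E\,g(y)g(y)^\top,\qquad y\sim\mathcal N(x,N^{-1}).$$

*This takes $O(n\ell)$ bits and $\beta^{-O(1)}$ evaluations of $g$ and requests to $N$.*

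**Proof.** Work in the coordinates given by $P_N$. Then $N=I$, $Q\preceq I$, $\|g\|\le1$, and $\varphi$ is 1-Lipschitz. For standard Gaussian $z$ put

$$\bar\varphi(x)=\mathbb E\varphi(x+z),\qquad A(x)=\nabla^2\bar\varphi(x),\qquad C(x)=\mathbb E\,\nabla\varphi(x+z)\nabla\varphi(x+z)^\top.$$

Gaussian integration by parts gives $A(x)v=\mathbb E[z\,v^\top\nabla\varphi(x+z)]$. By Bessel's inequality, $A(x)^2\preceq C(x)\preceq I$. Comparing the two Gaussians in total variation shows $\|C(x)-C(x')\|\le\|x-x'\|$ in operator norm.

The mean difference between $g$ and $\nabla\varphi$ is negligible for $\|x\|\le2^{O(\ell)}$. Indeed, by (8) their $k$th coordinates at $y$ lie in a common interval of length

$$\big[\varphi(y+\delta e_k)+\varphi(y-\delta e_k)-2\varphi(y)+2\eta(1+\varphi(y))\big]/\delta.$$

For $y=x+z$ and $\delta=\sqrt\eta$, the expected length is at most $\sqrt\eta\,(3+2\bar\varphi(x))$.

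Put $\sigma=\beta^2/(12n^2)$, draw $\xi\sim\mathcal N(0,I)$, and let $x(\xi)$ minimize

$$\bar\varphi(x)+\tfrac{\sigma^2}2\|x\|^2-\sigma\xi^\top x. \tag{9}$$

Comparison with $x=0$ gives $\varphi(x(\xi))\le\bar\varphi(x(\xi))\le\sqrt n+\|\xi\|^2/2$. By the optimality condition, the Jacobian of $x(\cdot)$ is $\sigma(A+\sigma^2I)^{-1}$ with $A=A(x(\xi))$. Integrating by parts in $\xi$,

$$\sigma\,\mathbb E\operatorname{tr}Q(A+\sigma^2I)^{-1}=\mathbb E\,\xi^\top Qx(\xi)\le\sqrt n\;\mathbb E\big[\|\xi\|(\sqrt n+\|\xi\|^2/2)\big]\le2n^2.$$

Use Markov's inequality and $A\preceq\sigma^2I+\sigma^{-2}A^2$. With probability at least $1-\beta/2$,

$$Q\preceq\frac{4n^2}{\beta\sigma}(A+\sigma^2I)\preceq\frac{4n^2}{\beta}\big(2\sigma I+\sigma^{-3}C(x(\xi))\big). \tag{10}$$

To approximate $x(\xi)$, run the stochastic gradient method on (9), starting at $x_1=\xi/\sigma$:

$$x_{i+1}=x_i-\frac{g(x_i+z_i)+\sigma^2x_i-\sigma\xi}{\sigma^2i},$$

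with fresh Gaussians $z_i$. For $i>1$ the vector $\sigma\xi-\sigma^2x_i$ is the average of the earlier values of $g$, so the numerator has norm at most 2. Up to negligible errors, strong convexity gives

$$\Delta_{i+1}\le(1-2/i)\Delta_i+4\sigma^{-4}i^{-2}\qquad\text{for }\Delta_i=\mathbb E\|x_i-x(\xi)\|^2,$$

and thus $\Delta_{i+1}\le4\sigma^{-4}/i$. After $\beta^{-O(1)}$ steps, the iterate $x$ is within $\sigma^4/2$ of $x(\xi)$ with probability at least $1-\beta/2$. Then $C(x(\xi))\preceq\mathbb E\,g(x+z)g(x+z)^\top+\sigma^4I$. Insert this in (10) and note that $12n^2\sigma/\beta=\beta$. ■

We can now construct a link of the chain (1). A short step gains a factor of about $1/\beta$. A long step gains much more with the help of a good matrix $\hat H$. It is essential that $\hat H$ is needed only during the construction.

**Theorem 6** *There is an absolute constant $c_1$ with the following property. Let $H$ be available with $Q\preceq H\preceq\kappa Q$ for a known $\kappa\le\kappa_0$, and consider either case below.*

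*(a) Short step: $\kappa\ge\beta^{-c_1}$. Put $\vartheta=2\beta$.*

*(b) Long step: a matrix $\hat H$ with $Q\preceq\hat H\preceq Q/(4\beta)$ is available, and $t\ge1/\beta$ is a power of two with $\kappa\ge t^{c_1\log^2(1/\beta)}$. Put $\vartheta=4/t$.*

*With $\beta^{-O(1)}$ evaluations of $g$ and requests to these matrices, one can construct*

$$H^+=\vartheta H+\frac4a\sum_{i\in\mathcal I}g(y_i)g(y_i)^\top,\qquad |\mathcal I|=O(n\ell),$$

*where $a\ge2^{-O(\ell)}$ is a power of two, so that $Q\preceq H^+\preceq2\vartheta\kappa Q$ with probability at least $1-4\beta$.*

*Each $y_i$ can be recomputed from stored data and one product with $P_H$. The data occupy $O(n\ell\log(1/\beta))$ bits in case (a) and $O(n\ell\log^2(1/\beta)\log t)$ bits in case (b). The construction needs $O(n\ell)$ further bits.*

**Proof.** Let $\mathcal V=\{v\colon\|v\|_Q=1,\ \vartheta\|v\|_H^2\le1\}$. All other $Q$-unit vectors already satisfy $\vartheta v^\top Hv>1$.

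Apply Lemma 5 with $N=H$ in case (a) and with $N=\hat H+H/t$ in case (b). In both cases $\beta\|v\|_N^2\le1/2$ on $\mathcal V$, so

$$\mathbb E(v^\top g(y))^2\ge\beta^{c_0}/2\qquad\text{for }v\in\mathcal V,\quad y\sim\mathcal N(x,N^{-1}). \tag{11}$$

We first find a distribution $\mu$, which can be sampled using $P_H$ and stored vectors, with

$$\mu\{y\colon(v^\top g(y))^2\ge a\}\ge p\qquad\text{for all }v\in\mathcal V. \tag{12}$$

In case (a) take $\mu=\mathcal N(x,H^{-1})$. Since $(v^\top g)^2\le1$, (11) yields (12) with $a=p=\beta^{c_0}/4$.

In case (b) put $\Sigma=N^{-1}$ and $\Sigma'=\beta H^{-1}$. From $H/t\preceq N\preceq H/(2\beta)$ we get $\Sigma/t^2\preceq\Sigma'\preceq\Sigma/2$. Apply Th. 4 with $t^2$ in place of $t$, with $B=4n\beta^{-c_0}$, and with a power of two $R=O(\log(1/\beta))$ such that $2n(3/4)^R\le\beta$. By (11), this yields (12) with

$$a=t^{-O(\log^2(1/\beta))},\qquad p=\beta^{O(1)}.$$

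The $Rq=O(\log^2(1/\beta)\log t)$ columns of the $G_r$ are stored explicitly. To draw them, round $\Sigma-\Sigma'\succeq\Sigma/2$ to an available matrix $A$ and form $AP_Az$, which has covariance $A$. The resulting error in total variation is negligible. In both cases round $a$ down to a power of two.

Next we replace independent samples from $\mu$ by a list with a short description. A discretized sample is a function of $b=O(n\ell)$ uniform bits, and it satisfies (12) with $p/2$. We use the following consequence of the sampler of Bellare, Goldreich and Goldwasser [1]. For $0<\delta\le1/2$ there is a map from seeds of $O(b+\log(1/\delta))$ bits to lists of $O(p^{-2}\log(1/\delta))$ strings in $\{0,1\}^b$, such that the list of a random seed meets any given set of density at least $p/2$ with probability at least $1-\delta$.

The set $\mathcal V$ contains a $(\sqrt a/2)$-net in the $Q$-norm with $2^{O(n\ell)}$ elements. Take $\delta$ equal to $\beta$ divided by this bound. The seed then has $O(n\ell)$ bits, and the list has $\bar m=\beta^{-O(1)}$ points $y_i$. With probability at least $1-\beta$ it meets the set in (12) for every element of the net. Put $d_i=2g(y_i)/\sqrt a$. Since $|g^\top(v-v')|\le\|v-v'\|_Q$,

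$$\max_i\,(v^\top d_i)^2\ge1\qquad\text{for all }v\in\mathcal V. \tag{13}$$

Finally we enforce the constraints $H^+\succeq d_id_i^\top$, as in [11], by a greedy scan. Start with $H^+=\vartheta H$. Whenever constraint $i$ is violated, which is equivalent to $\det(H^++d_id_i^\top)>2\det H^+$, add $d_id_i^\top$ by recording $i$ in $\mathcal I$. At the end all constraints hold, and (13) gives $H^+\succeq Q$.

Throughout the scan $\vartheta Q\preceq H^+\preceq(\vartheta\kappa+4\bar m/a)Q$. Hence the determinant doubles only $O(n\ell)$ times, and $|\mathcal I|=O(n\ell)$. For $c_1$ large enough, the hypothesis on $\kappa$ implies $4|\mathcal I|/a\le\vartheta\kappa$, so $H^+\preceq2\vartheta\kappa Q$.

We store $x$, the seed, the $G_r$ in case (b), and the indices, which take $O(n\ell\log\bar m)$ bits. Each of the at most three random stages fails with probability at most $\beta$, and the rounding errors are negligible. ■

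## 4 Implementational Aspects

Two ingredients were assumed above: linear algebra for matrices that are not stored, and the map $g$.

### 4.1 Recomputing the Scaling Matrix

The following combines Le Verrier's method with Chinese remaindering.

**Lemma 7** *For an available $H\succ0$, the determinant can be computed exactly, and any entry of $H^{-1}$ or $P_H$ up to negligible error, with $(n\ell)^{O(1)}$ requests and $O(n\ell)$ bits.*

**Proof.** Scale by a power of two so that the entries are integers, and let $A$ be any square submatrix. By Hadamard's inequality, $|\det A|\le2^{O(n\ell)}$. It therefore suffices to find $\det A$ modulo $O(n\ell)$ primes larger than $n$, each of $O(L)=O(\ell)$ bits. The residues are merged one at a time into a single integer of $O(n\ell)$ bits.

For one prime, form $Ae_k,A^2e_k,\dots$ for one $k$ after the other, and accumulate the traces of the first $n$ powers of $A$. This keeps $O(n)$ residues and makes $O(n^4)$ requests. Newton's identities then give the determinant modulo the prime.

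Entries of $H^{-1}$ are quotients of minors. For $i\le j$, the entry $[P_H]_{ij}$ is the $(i,j)$ cofactor of the leading submatrix of order $j$, divided by $\sqrt{D_{j-1}D_j}$, where $D_j$ is the leading minor of order $j$ and $D_0=1$. ■

Consider a chain $H_0=\kappa_0I,H_1,\dots,H_D$ built by Th. 6, starting with $\kappa=\kappa_0$. Each step multiplies $\kappa$ by $2\vartheta\le\sqrt\vartheta$, and $\kappa$ remains at least one. Thus

$$\sum_{\text{steps}}\log(1/\vartheta)\le2\log\kappa_0=O(\ell). \tag{14}$$

In particular $D=O(\ell)$, and all entries of all $H_j$ have $O(\ell)$ digits.

By Lemma 7, an entry of $H_{j+1}$ is recomputed with $(n\ell)^{O(1)}$ requests to $H_j$ and evaluations of $g$, using $O(n\ell)$ bits at this level of the recursion. Consequently an entry of $H_D$ or $P_{H_D}$ costs

$$2^{O(L(D+1))}\text{ evaluations of }g\quad\text{and}\quad O(n\ell^2)\text{ bits of work space}. \tag{15}$$

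### 4.2 The Norm and Its Subgradients

The method maintains a center $\hat y$ and a level $h$. They determine the level set and its symmetrization about the center, known as the Macbeath region,

$$K=\{y\in X\colon f(y)\le h\},\qquad \Omega=\{v\colon\hat y+v\in K,\ \hat y-v\in K\}.$$

Let $\varphi$ be the norm with unit ball $\Omega$. One oracle call decides whether $y\in K$. If $y\notin K$, we obtain a vector $s\ne0$ with $s^\top(y'-y)\le0$ for all $y'\in K$, namely $s=y$ if $y\notin X$ and $s=f'(y)$ otherwise.

**Lemma 8** *If $\Omega\supseteq2^{-O(\ell)}X$, a map $g$ as required in Section 3 can be evaluated with $O(\ell)$ oracle calls and $O(n\ell)$ bits.*

**Proof.** Round the argument to a grid point $\bar y$, and return $0$ if $\bar y=0$. Otherwise let $\eta'$ be negligible. Bisection finds in $O(\ell)$ steps an $r\le(1+\eta')/\varphi(\bar y)$ with $r>0$ and $r\bar y\notin\Omega$.

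One of the points $\hat y\pm r\bar y$ lies outside $K$. Its separating vector satisfies $|s^\top v|\le r|s^\top\bar y|$ for all $v\in\Omega$. Hence $g_0=s/(r\,s^\top\bar y)$ obeys $|g_0^\top v|\le\varphi(v)$ for all $v$, and $g_0^\top\bar y=1/r$.

Return $(1-\eta')g_0$, rounded with Euclidean error at most $\eta'$. Because $\Omega\subseteq X$, the first condition in (8) holds exactly, and the second holds with negligible $\eta$. As the oracle is reproducible, the result depends only on $\bar y$, $\hat y$ and $h$. ■

## 5 The Method and Its Complexity

Once $\Omega$ is well scaled, a subgradient method either improves the center or lowers the level.

**Lemma 9** *Let $P$ be available with $PX\subseteq\Omega\subseteq\rho PX$, where $\rho\le2^{O(\ell)}$. With $O(n\ell)$ bits and $(n\rho)^{O(1)}$ oracle calls and requests to $P$, one finds a new pair $(\hat y^+,h^+)$ with $\Omega^+\subseteq(n\rho)^{O(1)}\Omega$ and one of the following properties.*

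*(a) Centering step: $h^+=h$, $\Omega^+\supseteq(1-\frac1n)\Omega$, and the volume of the largest inscribed ellipsoid at least doubles.*

*(b) Descent step: $\Omega^+\supseteq\frac12\Omega$ and $h^+-f^*\le\frac34(h-f^*)+\varepsilon/8$.*

**Proof.** The set $\tilde K=\{u\colon\hat y+Pu\in K\}$ contains $X$. For a convex function $F$, start at $u=0$ and repeat $u\leftarrow u-s/(4\|s\|)$. Here $s$ is a separating vector if $u\notin\tilde K$ and a subgradient of $F$ otherwise. If $s=0$, then $u$ is optimal and we stop.

Let $u^*\in\tilde K$ with $\|u^*\|\le r$, where $r\ge1$. The ball $\frac12(u^*+X)$ lies in $\tilde K$. We claim that within $O(r^2)$ steps some iterate satisfies

$$u\in\tilde K\quad\text{and}\quad F(u)\le\max\{F(u')\colon u'\in\tfrac12(u^*+X)\}. \tag{16}$$

Indeed, whenever (16) fails we have $s^\top(u-u^*/2)\ge\|s\|/2$. The step then reduces $\|u-u^*/2\|^2$ by at least $3/16$, up to negligible rounding.

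Put $\Delta=128n^2\rho$ and $r=4\Delta\sqrt n$. Run this iteration for the $2n$ functions $F(u)=\pm u_k$.

Suppose first that some iterate $u\in\tilde K$ has $\|u\|\ge\Delta$. Then $v=Pu$ satisfies $128n^2\le\varphi(v)\le\|u\|=O(r^2)$. Choose a power of two $\theta\in[\frac1{2n},\frac1n]$ and put $\hat y^+=\hat y+\theta v$. By convexity of $K$, the set $\Omega^+$ contains $(1-\theta)\Omega$ and $\pm\theta v$.

Let $E$ be the largest ellipsoid in $\Omega$. Then $\Omega^+\supseteq(1-\theta)^2E+\theta^2[-v,v]$. This set contains an ellipsoid of volume at least

$$(1-\theta)^{2n}\theta^2\varphi(v)\operatorname{vol}E\ge2\operatorname{vol}E.$$

Furthermore, $\hat y$ is a convex combination of $\hat y^+$ and $\hat y-v/\varphi(v)\in K$, with weight $1/(1+\theta\varphi(v))$ on $\hat y^+$. Hence $\Omega^+\subseteq(1+\theta\varphi(v))\Omega$, and (a) holds.

If there is no such iterate, then $\tilde K\subseteq rX$. Otherwise $\tilde K$ would contain a point $u^*$ with $\|u^*\|_\infty=4\Delta$, and (16) would have produced a feasible iterate with a coordinate of modulus at least $2\Delta-\frac12$.

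Now run the iteration for $F(u)=f(\hat y+Pu)$. By (16), with $u^*$ a minimizer, it finds $y\in K$ with $f(y)\le(h+f^*)/2$, up to negligible error in comparing values. Put $\hat y^+=(\hat y+y)/2$, and let $h^+$ be $(h+f(y))/2$ rounded up to the fixed grid used for $h$. Then $h^+\le h$, and the bound on $h^+-f^*$ holds. Convexity gives $\Omega^+\supseteq\frac12\Omega$, while $\Omega^+\subseteq\frac12(K-K)\subseteq r\Omega$.

In both cases $\hat y$ changes by $\theta Pu$ or $Pu/2$, so it stays on a fixed grid with $O(\ell)$ digits. ■

**Proof of Theorem 1.** Start with $\hat y=0$ and $h=2$, so that $\Omega=X$ and $h-f^*\le4$. Each iteration builds a chain for the current norm, ending in a matrix $H$ with $Q\preceq H\preceq\kappa Q$. It then applies Lemma 9 with $P$ a rounding of $P_H/2$ and $\rho=4\sqrt{n\kappa}$. After $\bar k=\lceil\log_{4/3}(8/\varepsilon)\rceil=O(\ell)$ descent steps the method returns $\hat y\in K$. At this point

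$$f(\hat y)-f^*\le h-f^*\le4(3/4)^{\bar k}+\varepsilon/2\le\varepsilon.$$

The volume of the largest ellipsoid in $\Omega$ never exceeds its initial value, and a descent step divides it by at most $2^n$. So there are at most $n\bar k$ centering steps and $O(n\ell)$ iterations. At all times

$$\Omega\supseteq2^{-\bar k}(1-1/n)^{n\bar k}X\supseteq8^{-\bar k}X.$$

This verifies the standing assumption of Section 3 and fixes $\kappa_0$.

By (14), Th. 6 is used $O(n\ell^2)$ times in total. Fix a power of two $\beta_0=(n\ell)^{-\Theta(1)}$ so small that, for parameters $\beta\le\beta_0$, all these uses succeed with probability at least $2/3$. If a failure leads to an overflow or exhausts the budget of calls, the method stops with an arbitrary output.

*Part (ii).* Use only short steps, with $\beta$ the largest power of two not exceeding $\beta_02^{-\sqrt{\ell L}}$, until $\kappa<\beta^{-c_1}$. Since $L\le2\ell$, we have $\log(1/\beta)=\Theta(\sqrt{\ell L})$. By (14) the chain has length $D=O(\sqrt{\ell/L})$, and its data occupy $O(n\ell^2)$ bits. By Th. 6, Lemmas 8 and 9, and (15), the total number of calls is

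$$\beta^{-O(1)}\,2^{O(L(D+1))}=2^{O(\sqrt{\ell L})}.$$

*Part (i).* Every chain will end with $\kappa<\beta_0^{-c_1}$, so that $\rho=\beta_0^{-O(1)}$. While building a chain we keep the previous one, together with its center and level. By Lemma 9, consecutive norms differ by a factor $\beta_0^{-O(1)}$. Hence a fixed multiple $\hat H$ of the previous final matrix satisfies

$$Q\preceq\hat H\preceq Q/(4\beta_1)$$

for a fixed power of two $\beta_1=\beta_0^{O(1)}\le\beta_0$. In the first iteration take $\hat H=I$.

Start from $H_0=\kappa_0I$. Let $t$ be the largest power of two with $t^{c_1\log^2(1/\beta_1)}\le\kappa$, and make a long step with parameter $\beta_1$ as long as $t\ge1/\beta_1$. Each such step multiplies $\log\kappa$ by at most $1-c/L^2$ for an absolute $c>0$. After $O(L^2\log\ell)$ long steps we therefore have $\log\kappa=O(L^3)$. Then $O(L^2)$ short steps with parameter $\beta_0$ achieve $\kappa<\beta_0^{-c_1}$.

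The description of the new chain does not refer to $\hat H$, so the old chain is now deleted. In particular, the depth of the recursion does not accumulate over the iterations. It is always $D=O(L^2\log\ell)$, and by (15) the total number of calls is

$$\beta_1^{-O(1)}\,2^{O(L^3\log\ell)}=\ell^{\,O(L^3)}.$$

By Th. 6 and (14), the two chains occupy $O(n\ell^2L^2)$ bits. The work space is $O(n\ell^2)$ bits. ■

## 6 Conclusion

For a reproducible oracle, a polynomial dependence on $1/\varepsilon$ is not the price of small memory. The equivalent of polylogarithmically many vectors suffices to recover a good scaling matrix, and with it to minimize every Lipschitz convex function in quasi-polynomially many calls. The constants in the construction are far too large for computation, and we make no practical claim for it.

Several questions remain. The main one is whether polynomially many calls are possible with subquadratic memory. In our approach this would require chains of bounded length, or a much cheaper way of evaluating them. We also do not know whether randomization can be avoided, or whether a similar bound holds for feasibility problems with a reproducible separation oracle and no known interior point. Finally, Th. 4 suggests that limited memory bundle codes might profit from remembering where informative subgradients can be found, in addition to the subgradients themselves.
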